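# When the relative entropy locates the decoding transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The threshold of a quantum memory is often located by the divergence of the relative entropy between decohered logical states. For a CSS code this quantity is the mean domain-wall free energy on the Nishimori line. Its divergence is necessary for error correction, and we ask when it is sufficient. For stabilizer codes with boundedly many logical qubits under independent Markovian Pauli noise, we prove that the relative-entropy and coherent-information thresholds are equal. We then treat ground spaces of arbitrary gapped, bounded-degree local Hamiltonians, with bounded degeneracy and stretched-exponentially small splitting, under single-qudit Markovian noise of full Kraus rank. If the relative entropy between all orthogonal ground states grows faster than $\log n$, the logical information is recoverable at every weaker noise strength. This covers non-Abelian and perturbed topological orders, and coherent errors with a weak depolarizing component. Finally, we construct constant-rate hypergraph product codes and hyperbolic surface codes for which the two thresholds differ.

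## I. Introduction

Two kinds of diagnostics are used to decide whether a decohered code still stores quantum information. The coherent information answers the question directly [1], but is hard to evaluate. The relative entropy between logical states is closer to an ordinary order parameter. For stabilizer codes it corresponds to the disorder-averaged cost of a domain wall in a classical statistical mechanical (SM) model [2], and it has been proposed as a general diagnostic of mixed-state topological order [3].

Successful decoding forces the mean domain-wall cost to diverge [4–6]. The known converse assumes that the cost diverges in probability [6]. Lee pointed out why the mean might mislead [7]. If a fixed fraction of the disorder samples were paramagnetic and the rest ferromagnetic, the mean would diverge while decoding failed. For the toric code, his identification of the two transitions takes the expected phase diagram of the random-bond Ising model as an input.

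Niwa and Lee [8] computed both diagnostics for all CSS codes and obtained $p_{\rm th}^{\rm coh}\le p_{\rm th}^{\rm rel}$. They left open whether the inequality can be strict, singling out hyperbolic codes and codes on expander graphs. They also suggested an extension to non-stabilizer states. We prove three results on these questions.

1. For stabilizer codes with boundedly many logical qubits under independent Markovian Pauli noise, the thresholds are equal (Theorem 1). No locality or symmetry is needed.
2. For gapped local ground spaces with bounded degeneracy and stretched-exponentially small splitting, under full-rank Markovian noise, a superlogarithmic relative entropy guarantees recoverability at every weaker noise (Theorem 2). The Hamiltonian may be frustrated and noncommuting, and no SM mapping is used.
3. At constant rate the inequality can be strict, even when every domain wall is required to have a diverging cost (Theorem 3). This realizes the entropy-driven transition that Kovalev and Pryadko raised as a possibility [4].

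Theorem 2 is the main result. Rigorous threshold results for non-Abelian codes appear in Ref. [9]. Our statement is of a different kind, since it compares two diagnostics at every noise strength, including near the transition.

Theorem 1 applies reverse hypercontractivity [10] in the spirit of Liu, van Handel and Verdú [11]. Tomamichel [12] used the product structure of Pauli errors in a related way to prove a strong converse. Theorem 2 borrows from Beigi and Tomamichel [13] the idea of approximating the projector onto the image of a Stinespring isometry by a polynomial. Their degree is at least of order $\sqrt n$, which already matches the domain-wall cost of a two-dimensional code. We show that a little extra noise makes the degree independent of $n$. The other new ingredient is that a short Hamiltonian evolution can be moved past the noise, again at the price of a little extra noise.

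Sections II and III give the definitions. Section IV contains the results and examples, and Sec. V lists what remains open. The technical lemmas are proved in the appendices.

## II. Background

A code is a subspace $\mathcal C$ of $n\ge2$ qudits, with projector $P$ and dimension $K\ge2$. We entangle it maximally with a reference $R$ and apply a channel $\mathcal N$ with output $Q$ and environment $E$. The *deficit* of the coherent information is
$$\delta=\log K-I_c=I(R:E).$$
Letting $\psi,\phi$ range over orthogonal unit vectors of $\mathcal C$, define
$$D=\min_{\psi\perp\phi}D\big(\mathcal N(\psi)\,\|\,\mathcal N(\phi)\big),\qquad F=\max_{\psi\perp\phi}\big\|\sqrt{\mathcal N(\psi)}\sqrt{\mathcal N(\phi)}\big\|_1 .$$
These quantities satisfy
$$D\ge-2\log F,\qquad \frac{F^2}{2K^2}\le\delta\le C_K\sqrt F, \tag{1}$$
where $C_K$ depends only on $K$.

The first inequality is standard. For the others, Uhlmann's theorem identifies the fidelity with $\|\mathcal N^c(|\psi\rangle\langle\phi|)\|_1$, where $\mathcal N^c$ is the complementary channel. In any orthonormal basis of $\mathcal C$,
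$$\rho_{RE}-\rho_R\otimes\rho_E=\frac1K\sum_{i,j}|i\rangle\langle j|\otimes\mathcal N^c\big(|i\rangle\langle j|-\delta_{ij}P/K\big).$$
Also $|i\rangle\langle i|-|j\rangle\langle j|=|+\rangle\langle-|+|-\rangle\langle+|$ for $|\pm\rangle=(|i\rangle\pm|j\rangle)/\sqrt2$. The displayed operator therefore has trace norm between $F/K$ and $2KF$. The Pinsker and Alicki–Fannes [14] inequalities give Eq. (1).

Now take a stabilizer code with $k$ logical qubits and a random Pauli error $\mathbf x$. Write $[\mathbf x]$ for its class modulo stabilizers and phases, in additive notation, and $\mu$ for the law of $[\mathbf x]$. Each $\mu(g)$ is a partition function on the Nishimori line. For each of the $4^k$ logical classes $\ell$, set
$$Y_\ell=\frac{\mu([\mathbf x]+\ell)}{\mu([\mathbf x])},\qquad \Delta_\ell=-\mathbb E\log Y_\ell .$$
Thus $\Delta_\ell$ is the mean free energy of the domain wall $\ell$. Diagonalizing the decohered state gives [8, 15]
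$$\delta=H\big([\mathbf x]\mid\text{syndrome}\big)=\mathbb E\log\Big(1+\sum_{\ell\ne0}Y_\ell\Big). \tag{2}$$

For a CSS code under independent bit and phase flips, both $\delta$ and $\Delta_\ell$ split into an $X$ part and a $Z$ part. If $\ell$ is of $X$ type, $\Delta_\ell$ is the relative entropy between decohered logical basis states that differ by $\ell$ [8]. For any stabilizer code, choosing $\psi\perp\ell\psi$ and using data processing gives $D\le\min_{\ell\neq0}\Delta_\ell$.

## III. Setup

The noise is $\mathcal N_t=(e^{t\mathcal L})^{\otimes n}$ for a fixed single-qudit Lindbladian $\mathcal L$. We write $\delta_t$, $D_t$, $F_t$ and $\Delta_\ell(t)$ for the quantities above. All are monotone in $t$. We use two classes of noise.

**Pauli noise.** Here $\mathcal L(\rho)=\sum_{a=x,y,z}r_a(\sigma^a\rho\sigma^a-\rho)$, with rates $r_a\ge0$ not all zero. The single-qubit error law $P_t$ satisfies $P_{t'}=P_t*P_{t'-t}$, and its support is the same group $\Gamma$ for all $t>0$. For bit or phase flips we use the flip probability $p=(1-e^{-2t})/2$ in place of $t$.

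**Full-rank noise.** Here $e^{t\mathcal L}$ has a positive definite Choi matrix for every $t>0$. Equivalently, its Kraus operators span all matrices. Examples are depolarizing noise, simultaneous bit and phase flips, and any Lindbladian plus an arbitrarily weak depolarizing term.

For a family of stabilizer codes, the two thresholds are
$$t_{\rm th}^{\rm coh}=\sup\{t:\delta_t\to0\},\qquad t_{\rm th}^{\rm rel}=\sup\Big\{t:\min_{\ell\ne0}\Delta_\ell(t)\to\infty\Big\}.$$

Finally, consider a Hamiltonian $H=\sum_a h_a$ on qudits of dimension $q$, with $\|h_a\|\le1$. Each term acts on at most $w$ qudits, and each qudit appears in at most $w$ terms. Suppose that, after a constant shift,
$$\operatorname{spec}H\subset[0,\nu]\cup[\gamma,\infty),\qquad \nu<\gamma .$$
We call the spectral subspace of $[0,\nu]$ a *gapped code* with gap $\gamma$ and splitting $\nu$. In a family, $q$, $w$ and $\gamma$ are fixed. Positive constants $c,C$ may change from line to line and never depend on $n$.

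## IV. Results

### A. Stabilizer codes under Pauli noise

**Theorem 1.** *Consider any stabilizer code under Pauli noise. Let $0<t<t'$ and $\epsilon=\min_{x\in\Gamma}P_{t'-t}(x)$. Then*
$$\log\Big(1+\sum_{\ell\ne0}e^{-\Delta_\ell(t)}\Big)\;\le\;\delta_t\;\le\;\sum_{\ell\ne0}e^{-\epsilon\Delta_\ell(t')}. \tag{3}$$
*In particular, $t_{\rm th}^{\rm coh}=t_{\rm th}^{\rm rel}$ for every family with bounded $k$.*

*Proof.* The lower bound is Jensen's inequality applied to Eq. (2), since $\log(1+\sum_\ell e^{y_\ell})$ is convex in $y$.

For the upper bound, classes $\ell$ outside the support of $\mu$ have $Y_\ell=0$ and can be ignored. Obtain the error $\mathbf x'$ at time $t'$ by adding independent noise to the error $\mathbf x$ at time $t$. On each qubit, Bayes' rule gives
$$\Pr(x\mid x')=\frac{P_t(x)P_{t'-t}(x'-x)}{P_{t'}(x')}\ge\epsilon P_t(x).$$
Under this condition, reverse hypercontractivity states that every positive function $Y$ of $\mathbf x$ satisfies
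$$\mathbb E\log\mathbb E[Y\mid\mathbf x']\ge\epsilon^{-1}\log\mathbb E\,Y^\epsilon . \tag{4}$$
Appendix A contains a proof.

Take $Y=Y_\ell$ at time $t$. Since $\mu_{t'}=\mu_t*\mu_{t'-t}$, the corresponding ratio at time $t'$ is $\mathbb E[Y_\ell\mid[\mathbf x']]$. Concavity of the logarithm and Eq. (4) give
$$-\Delta_\ell(t')\ge\mathbb E\log\mathbb E[Y_\ell\mid\mathbf x']\ge\epsilon^{-1}\log\mathbb E\,Y_\ell^\epsilon .$$
In $\mathbb E\,Y_\ell^\epsilon=\sum_g\mu(g)^{1-\epsilon}\mu(g+\ell)^\epsilon$, pair $g$ with $g+\ell$. The arithmetic–geometric mean inequality then gives $\mathbb E\,Y_\ell^\epsilon\ge\mathbb E\sqrt{Y_\ell}$. Hence $\mathbb E\sqrt{Y_\ell}\le e^{-\epsilon\Delta_\ell(t')}$. The upper bound follows from Eq. (2) and $\log(1+\sum_\ell Y_\ell)\le\sum_\ell\sqrt{Y_\ell}$. ∎

For bounded $k$, Eq. (1) and $D\le\min_{\ell\ne0}\Delta_\ell$ show that the criterion $D_t\to\infty$ gives the same threshold. A diverging mean cost can thus coexist with decoding failure at no more than one noise strength.

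### B. Gapped codes under general noise

No such statement holds for arbitrary subspaces. Consider the encoding
$$|\xi\rangle\mapsto\big(|0^m\rangle|\bar\xi\rangle|0\rangle+|1^m\rangle|\bar0\rangle|\xi\rangle\big)/\sqrt2,$$
where the bar denotes a surface code on $m$ qubits. Under weak depolarizing noise, the first branch makes $D_t$ grow as a power of $m$, while the second leaves the qubit unprotected. This is a coherent version of Lee's scenario. A spectral gap rules it out.

**Theorem 2.** *Consider a gapped code under full-rank noise, and let $0<t<t'$. There is a constant $C$, depending only on $q,w,\gamma,\mathcal L,t,t'$, with the following property. If $0<f\le F_t$ and $\nu\le\exp[-C\log^2(n/f)]$, then*
$$D_{t'}\le C\,\log n\;\log^4(e/f). \tag{5}$$

**Corollary.** *Consider a family of gapped codes under full-rank noise, with bounded $K$ and $\nu\le e^{-n^a}$ for some $a>0$.*

*(i) If $D_{t'}/\log n\to\infty$, then $\delta_t\to0$ for every $t<t'$.*

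*(ii) The following thresholds are equal, where each condition must hold for some $b>0$ and all large $n$:*
$$\sup\{t:D_t\ge n^b\}=\sup\{t:\delta_t\le e^{-n^b}\}.$$

*Proof of the corollary.* In (i), Eq. (5) with a fixed $f$ forbids $F_t\ge f$ along any subsequence. Thus $F_t\to0$, and Eq. (1) applies. In (ii), suppose $D_{t'}\ge n^b$ and take $f=\exp(-n^{b'})$ with $0<b'<\min(a/2,b/4)$. Equation (5) forces $F_t<f$ for large $n$, so $\delta_t\le C_K\sqrt f$. Conversely, Eq. (1) gives $D_t\ge-\log(2K^2\delta_t)$. ∎

To prove Theorem 2 we work with the environment. Let $v_u$ be a minimal Stinespring isometry of $e^{u\mathcal L}$, and set $V_u=v_u^{\otimes n}$. Operators called $O$ act on $E$ alone. The set
$$\mathcal A_u=\{V_u^\dagger OV_u:\|O\|\le1\}$$
consists of the input operators whose expectation values the environment can estimate at time $u$. It is compact and absolutely convex, and it contains the identity.

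The first lemma moves the evolution $U_\theta=e^{-i\theta H}$ past the noise. Write $\mathcal U_\theta$ for conjugation by $U_\theta$.

**Lemma 1** (Appendix B). *For full-rank noise and $0<t<s$, there is $\theta_0>0$, independent of $n$, such that $\mathcal N_s\circ\mathcal U_\theta\circ\mathcal N_t^{-1}$ is a channel for all $|\theta|\le\theta_0$. For these $\theta$,*
$$U_\theta\,\mathcal A_t\,U_\theta^\dagger\subset\mathcal A_s .$$

Next we filter out excited states by averaging over time, as in Ref. [16]. Only bounded times are available, so the averaging measure cannot be positive.

**Lemma 2** (Appendix C). *Fix $\gamma,\theta_0>0$. For every integer $m\ge1$ there is a complex measure $\pi$ on $[-\theta_0,\theta_0]$, of total variation at most $C^m$, whose transform $G(x)=\int e^{-i\theta x}d\pi(\theta)$ satisfies*
$$G(0)=1,\qquad |G(x)|\le2e^{-c\sqrt m}\quad(x\ge\gamma).$$

The last lemma says that an operator the environment can estimate is one it can nearly implement a little later.

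**Lemma 3** (Appendix C). *Fix full-rank noise and $0<s<t'$. For every $M\in\mathcal A_s$ and every integer $m\ge1$, there is an operator $O$ with*
$$\|O\|\le n^{Cm},\qquad\|OV_{t'}-V_{t'}M\|\le2e^{-c\sqrt m}.$$

*Proof of Theorem 2.* Put $s=(t+t')/2$. We may assume that $c\le1$.

**Choice of states.** By Uhlmann's theorem there are orthogonal code states $\psi_0,\phi$ and an operator $M\in\mathcal A_t$ with $|\langle\psi_0|M|\phi\rangle|\ge f$. Define
$$\chi=\big(P-|\phi\rangle\langle\phi|\big)M\phi,\qquad\psi=\chi/\|\chi\|.$$
Then $\|\chi\|\ge f$, and $\psi$ is a code state orthogonal to $\phi$. It suffices to bound $D(\rho\|\sigma)$ for $\rho=\mathcal N_{t'}(\psi)$ and $\sigma=\mathcal N_{t'}(\phi)$.

**Filtering.** With $\pi$ from Lemma 2, set
$$M'=\int U_\theta MU_\theta^\dagger\,d\pi(\theta)-\langle\phi|M|\phi\rangle\,\mathbb 1 .$$
Lemma 1 gives $M'\in C^m\mathcal A_s$. The spectral assumption gives
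$$\|U_\theta^\dagger\phi-\phi\|\le\theta_0\nu,\qquad\|G(H)-P\|\le2e^{-c\sqrt m}+\nu C^m .$$
Therefore $\|M'\phi-\chi\|\le2e^{-c\sqrt m}+\nu C^m$.

Let $m_*=\lceil c^{-2}\log^2(n/f)\rceil$. For $m\le m_*$, the hypothesis on $\nu$ ensures $\nu C^m\le e^{-m}$.

**Steering.** Apply Lemma 3 to $C^{-m}M'$, with its integer parameter a large constant times $m^2$. After multiplying back by $C^m$, its error is at most $e^{-m}$. For each $1\le m\le m_*$ we obtain an operator $O_m$ with
$$\|O_m\|\le n^{Cm^2},\qquad\|O_mV_{t'}\phi-V_{t'}\chi\|\le4e^{-c\sqrt m}.$$
Every projector $\Pi$ on $Q$ commutes with $O_m$. Hence
$$f\sqrt{\operatorname{tr}\rho\Pi}\le4e^{-c\sqrt m}+n^{Cm^2}\sqrt{\operatorname{tr}\sigma\Pi}. \tag{6}$$

**Relative entropy.** Full rank of the noise gives $\rho,\sigma\ge e^{-Cn}\mathbb 1$. We use the standard pinching method [17]. Round the eigenvalues of $\sigma$ up to integer powers of $e$. The result $\tilde\sigma$ has $N\le Cn$ distinct eigenvalues. The pinching $\hat\rho$ of $\rho$ onto its eigenspaces commutes with $\tilde\sigma$ and satisfies $\rho\le N\hat\rho$.

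Set $\Lambda=\log\hat\rho-\log\tilde\sigma$. Then $\Lambda\le Cn$ and $\operatorname{tr}\sigma e^\Lambda\le\operatorname{tr}\tilde\sigma e^\Lambda=1$. Operator monotonicity of the logarithm gives
$$D(\rho\|\sigma)\le\operatorname{tr}\rho\Lambda+\log N+1 .$$
The spectral projector $\Pi_x$ onto $\{\Lambda>x\}$ satisfies $\operatorname{tr}\sigma\Pi_x\le e^{-x}$. Taking $x_m=C'm^2\log n$ with $C'$ large, Eq. (6) yields
$$\operatorname{tr}\rho\,\Pi_{x_m}\le25f^{-2}e^{-2c\sqrt m}\qquad(1\le m\le m_*).$$
At $m=m_*$ the right side is at most $25/n^2$. Consequently
$$\operatorname{tr}\rho\Lambda\le\int_0^{Cn}\operatorname{tr}\rho\,\Pi_x\,dx\le C\log n\,\Big(1+\sum_{m\ge1}m\min\{1,f^{-2}e^{-2c\sqrt m}\}\Big).$$
The terms with $c\sqrt m\le2\log(1/f)$ sum to $O(\log^4(e/f))$. Each remaining term is at most $me^{-c\sqrt m}$, and these sum to a constant. This proves Eq. (5). ∎

### C. Codes of constant rate

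For extensive $k$, the number of terms in Eq. (3) competes with their size. Write $h$ for the binary entropy in bits, and $|\ell|$ for the least weight of a representative of $\ell$.

**Theorem 3.**

*(a) Consider CSS codes with $k\ge\mathcal Rn$, where $\mathcal R>0$, under bit flips. Then $h(p_{\rm th}^{\rm coh})\le1-\mathcal R$. If $0<p<1/2$ and $h(p)<h(p_{\rm th}^{\rm coh})+\mathcal R$, then for some $c>0$ and all large $n$, all but a fraction $e^{-cn}$ of the $X$-type classes have $\Delta_\ell(p)\ge cn$.*

*(b) For any $0<p_1<p_2<1/2$ there is a constant-rate family of LDPC hypergraph product codes which, under independent bit and phase flips of equal rate, has*
$$0<p_{\rm th}^{\rm coh}\le p_1<p_2\le p_{\rm th}^{\rm rel}.$$

*(c) There is a constant-rate family of surface codes, on bounded-degree cellulations of closed hyperbolic surfaces, with $0<p_{\rm th}^{\rm coh}<p_{\rm th}^{\rm rel}$ under bit flips. At some $p>p_{\rm th}^{\rm coh}$, every nontrivial class has positive tension: $\Delta_\ell(p)\ge c|\ell|$ for all large $n$.*

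Part (a) carries the average-tension bound of Ref. [4] into the undecodable phase. Related bounds appear in Ref. [18].

*Proof of (a).* Equation (2) can be written as
$$\delta=n\,h(p)\log2-H(\mathbf x\mid[\mathbf x])-H(\text{syndrome}).$$
Both subtracted entropies are nondecreasing in $p$, as one sees by conditioning on the added noise. Hence
$$\delta(p)-\delta(p_0)\le n\,[h(p)-h(p_0)]\log2\qquad(p_0\le p\le1/2).$$
Let $p_0$ approach $p_{\rm th}^{\rm coh}$ from below, or take $p_0=0$ if that threshold vanishes. Since $\delta(1/2)=k\log2$, the first claim follows. For $p$ in the stated range we get $\delta(p)\le k\log2-2cn$ for some $c>0$ and large $n$. By the lower bound in Eq. (3), at most $e^{\delta(p)+cn}\le2^ke^{-cn}$ classes have $\Delta_\ell(p)<cn$. ∎

Parts (b) and (c) are proved in the last two examples below. They use the following estimate, in which edge sets are regarded as binary vectors and $z=2\sqrt{p(1-p)}$.

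**Lemma 4** (Appendix D). *Take a graph with at least two vertices and maximum degree at most $r$, allowing loops and multiple edges. Suppose $|\partial A|\ge\alpha|A|$, with $\alpha>0$, for every set $A$ of at most half the vertices. Flip each edge independently with probability $p<1/2$, and let $\mu$ be the law of the result modulo cuts. For every nonzero coset $\ell$ of the cut space, some test between $\mu$ and $\mu(\cdot+\ell)$ has both error probabilities equal to a number*
$$\eta\le\min\{p,z^{|\ell|}\}+\sum_{j\ge\max\{|\ell|,\alpha/2\}}\big[z\,(2er)^{2/\alpha}\big]^j. \tag{7}$$

By data processing, the relative entropy of these two laws is at least $(1-2\eta)\log[(1-\eta)/\eta]$.

We also use the fact that LDPC codes of distance at least $c\log n$ have $p_{\rm th}^{\rm coh}>0$. Indeed, cluster counting [19] bounds the failure probability of minimum-weight decoding by $n\sum_{j\ge c\log n}(Cz)^j$. This is $O(n^{-2})$ for small $p$, and Fano's inequality gives $\delta\to0$.

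### D. Examples

#### 1. Example: topological codes

Theorem 1 gives equal thresholds for the surface code, and for the toric and color codes in two and three dimensions. This holds under depolarizing noise as well as bit and phase flips.

The corollary of Theorem 2 applies to quantum double and string-net models [20] on a fixed closed surface, where $\nu=0$ and $K$ is bounded. It also applies to the toric code in a sufficiently weak field, whose gap stays open and whose splitting is stretched-exponentially small [21]. In these models a relative entropy growing with the linear size certifies a quantum memory at every weaker full-rank noise.

#### 2. Example: X-cube model

On the $L\times L\times L$ torus we have $k=6L-3$, so Theorem 1 does not directly give equal thresholds. It does show that positive tension suffices. We use the logical operators described in Ref. [8].

**$X$-type classes.** A class is fixed by its winding parities in the $3L$ lattice planes. A plane with nonzero winding contains at least $L$ edges of the operator, and each edge lies in two planes. So at most $(9L+1)^{2j/L}$ classes have $|\ell|\le j$.

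**$Z$-type classes.** A class is fixed by its commutation with straight $X$ lines. For each direction this pattern has the form $u(x)+u'(y)$. Complementing both functions if necessary, their weights $a,a'$ satisfy $a+a'\le L$. The operator then meets at least $L(a+a')-2aa'\ge L(a+a')/2$ disjoint lines. So at most $(6L+1)^{2j/L}$ classes have $|\ell|\le j$.

Under independent bit and phase flips, Eq. (3) now shows that $\Delta_\ell(t')\ge c|\ell|$ for all $\ell$ implies $\delta_t\le e^{-c'L}$ for every $t<t'$ and large $L$.

#### 3. Example: hypergraph product codes

**Setup.** Take $r$-regular Ramanujan graphs of logarithmic girth [22]. They exist for arbitrarily large $r$ and have $\alpha\ge r/2-\sqrt{r-1}$. Let $B$ be the vertex–edge incidence matrix with one row deleted, so that its rows form a basis of the cut space. The hypergraph product [23] has check matrices
$$H_x=[\,B\otimes\mathbb 1\mid\mathbb 1\otimes B^T\,],\qquad H_z=[\,\mathbb 1\otimes B\mid B^T\otimes\mathbb 1\,].$$
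Its distance is the girth, and its rate is at least $(r-2)^2/(r^2+4)$. Theorem 3(a) therefore gives $0<p_{\rm th}^{\rm coh}\le p_1$ for large $r$.

**Logical space.** An $X$ error is a pair of matrices $(u,u')$. It has zero syndrome when $uB^T=B^Tu'$, and the stabilizers are the pairs $(B^Ty,yB^T)$. Let $\bar u$ be $u$ with each column reduced modulo cuts. It depends only on the error class.

For a logical operator, $\bar uB^T=0$. If $\bar u=0$, injectivity of $B^T$ shows that the operator is a stabilizer. Otherwise the nonzero columns of $\bar u$ index an edge set containing a cycle, so there are at least $c\log n$ of them.

**Domain walls.** At $p=p_2$ and for large $r$, Eq. (7) gives $\eta\le1/2-c$ for every nonzero coset. The columns of the noise are independent, so each nonzero column adds a positive constant to the relative entropy of $\bar u$. By data processing, $\Delta_\ell\ge c\log n$ for every nontrivial $X$-type class. The $Z$ sector is symmetric. This proves Theorem 3(b). ∎

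#### 4. Example: hyperbolic surface codes

**Setup.** Lift a triangulation of a compact arithmetic hyperbolic surface to its principal congruence covers. These covers have logarithmic systole [24], and their 1-skeleta form an expander family by the theorems of Selberg and Jacquet–Langlands [25]. Let $r_0$ bound their degree and let $\alpha_0>0$ bound their edge expansion from below. The associated surface codes have logarithmic distance. Their rate is at least some $\mathcal R_0>0$, because the Euler characteristic is multiplicative under covers.

**Coarse-graining.** Fix an integer $m$. In a spanning tree, keep deleting edges whenever both resulting pieces have at least $m$ vertices. Each remaining tree has between $m$ and $r_0m$ vertices, since every branch at its centroid has fewer than $m$. Contract each tree to a point.

The result is a bounded-degree cellulation of the same surface. The rate does not decrease, and the distance drops by at most a constant factor. Thus $p_{\rm th}^{\rm coh}>0$ and $h(p_{\rm th}^{\rm coh})\le1-\mathcal R_0$ for every $m$. In Lemma 4 we may now take
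$$r=r_0^2m,\qquad\alpha=\alpha_0m .$$

**Domain walls.** The $X$ stabilizers generate the cut space. Fix $p<1/2$ with $h(p)>1-\mathcal R_0$, and choose $m$ so large that $z(2er)^{2/\alpha}<1$. Equation (7) gives $\eta\le Ce^{-c|\ell|}$, and hence $\Delta_\ell(p)\ge c|\ell|\to\infty$ for every nontrivial class. This proves Theorem 3(c). ∎

## V. Conclusion

For stabilizer codes with bounded $k$ under independent Markovian Pauli noise, the mean domain-wall free energy locates the optimal threshold exactly. For gapped codes with bounded degeneracy and stretched-exponentially small splitting under full-rank noise, superlogarithmic growth of the relative entropy is sufficient for recovery at weaker noise. At constant rate, decoding can fail while every domain wall still has positive tension.

Three questions remain. We do not know when the factor $\log n$ in Theorem 2 can be removed, so for general gapped codes we have not excluded an undecodable interval on which $D_t$ diverges at most logarithmically. For the X-cube model we have shown that positive tension suffices, but not that mere divergence does. Finally, the cellulations in Theorem 3(c) need not be regular tilings. For regular hyperbolic tilings, Theorem 3(a) gives the separation for almost all sectors only.

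## Appendix A: Details of reverse hypercontractivity

Equation (4) is a case of the inequality of Ref. [10]. We include a direct proof.

On one site, write $\Pr(x\mid x')=\epsilon P_t(x)+(1-\epsilon)\mathcal K(x\mid x')$. The kernel $\mathcal K$ is stochastic and maps $P_{t'}$ to $P_t$. Normalize $\mathbb EY=1$. Concavity gives
$$\mathbb E\log\mathbb E[Y\mid x']\ge\mathbb E\log\big(\epsilon+(1-\epsilon)Y\big).$$
For $y>0$ we claim that
$$\log\big(\epsilon+(1-\epsilon)y\big)\ge(y^\epsilon-1)/\epsilon-\epsilon(y-1).$$
Equality holds at $y=1$. In terms of $u=1/y$, the $y$-derivative of the left side minus the right side is
$$\frac{(1-\epsilon)u}{\epsilon u+1-\epsilon}+\epsilon-u^{1-\epsilon}.$$
For $u\le1$ this is at least $(1-\epsilon)u+\epsilon-u^{1-\epsilon}\ge0$. For $u\ge1$ it is nonpositive, because $\epsilon u+1-\epsilon\ge u^\epsilon$. The claim follows. Taking expectations and using $\log a\le a-1$ proves Eq. (4) on one site.

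For several sites, write $\|g\|_0=\exp\mathbb E\log g$, and split the sites into two blocks. Let $g(x_1,x_2')=\mathbb E[Y\mid x_1,x_2']$. By induction,
$$\big\|\mathbb E[Y\mid x_1',x_2']\big\|_0^\epsilon\;\ge\;\big\|\mathbb E_{x_1}g^\epsilon\big\|_{0,x_2'}\;\ge\;\mathbb E_{x_1}\big\|g^\epsilon\big\|_{0,x_2'}\;\ge\;\mathbb E\,Y^\epsilon .$$
The middle step is concavity of the geometric mean. ∎

## Appendix B: Details of moving the evolution past the noise

We prove Lemma 1. The map $\mathcal M=\mathcal N_s\circ\mathcal U_\theta\circ\mathcal N_t^{-1}$ preserves the trace, so we only need complete positivity.

Expand $\mathcal U_\theta=\exp(\theta\sum_a\mathcal G_a)$ as a sum of words in the maps $\mathcal G_a=-i[h_a,\cdot\,]$. For a set $A$ of terms, let $\mathcal W_A$ collect the words whose set of letters is exactly $A$. Then
$$\mathcal W_A=\sum_{A'\subset A}(-1)^{|A\setminus A'|}\exp\Big(\theta\sum_{a\in A'}\mathcal G_a\Big),\qquad\|\mathcal W_A\|_\diamond\le\big(e^{2|\theta|}-1\big)^{|A|}.$$
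Call two terms adjacent if their supports overlap. The first formula shows that $\mathcal W_A$ is a tensor product over the connected components of $A$.

Let $J>0$ be the Choi matrix of $e^{(s-t)\mathcal L}$. Conjugating the Choi matrix of $\mathcal M$ by $(J^{-1/2})^{\otimes n}$ gives
$$Z=\sum_{\{A_i\}}\ \prod_iW_{A_i}.$$
The sum runs over families of nonempty connected sets with disjoint supports, and the empty family contributes $\mathbb 1$. Here $W_A$ is the conjugated Choi matrix of $\mathcal N_s\circ\mathcal W_A\circ\mathcal N_t^{-1}$ on the support of $A$. It is Hermitian. That support has at most $w|A|$ sites, so $\|W_A\|\le(C|\theta|)^{|A|}$ for $|\theta|\le1$.

We prove $Z\ge0$ by an operator version of Dobrushin's induction for polymer models [26]. Let $Z_\Omega$ be the same sum restricted to families supported in a set $\Omega$ of sites. We claim that
$$Z_\Omega\ge\tfrac12Z_{\Omega\setminus j}\ge0\qquad(j\in\Omega).$$
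Separating the set that covers $j$ gives
$$Z_\Omega=Z_{\Omega\setminus j}+\sum_{A:\ j\in\operatorname{supp}A\subset\Omega}W_A\,Z_{\Omega\setminus\operatorname{supp}A},$$
where $A$ is connected. The two factors in each summand act on disjoint sites. By induction on $|\Omega|$,
$$W_AZ_{\Omega\setminus\operatorname{supp}A}\ge-\|W_A\|\,Z_{\Omega\setminus\operatorname{supp}A}\ge-\|W_A\|\,2^{w|A|}Z_{\Omega\setminus j}.$$
At most $w(ew^2)^m$ connected sets of size $m$ cover $j$. For small $\theta_0$ we have $\sum_{m\ge1}w(ew^22^wC\theta_0)^m\le1/2$, which proves the claim.

Now let $W$ be a Stinespring isometry of $\mathcal M$. Both $(W\otimes\mathbb 1_E)V_t$ and $V_sU_\theta$ dilate $\mathcal N_s\circ\mathcal U_\theta$, and the second dilation is minimal. Hence
$$(W\otimes\mathbb 1_E)V_t=(\mathbb 1_Q\otimes S)V_sU_\theta$$
for an isometry $S$ between the environments. With $O'=S^\dagger(\mathbb 1\otimes O)S$ we have $\|O'\|\le\|O\|$ and $V_s^\dagger O'V_s=U_\theta V_t^\dagger OV_tU_\theta^\dagger$. ∎

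## Appendix C: Details of the two filters

Both filters use the Chebyshev polynomials $T_m$, as do the approximate ground-space projectors of Ref. [27]. For fixed $g,b>0$, define
$$p_m(x)=\frac{T_m\big(1-b(x-g)/(2m)\big)}{T_m\big(1+bg/(2m)\big)}=\sum_{j=0}^m a_jx^j .$$
Then $p_m(0)=1$. The denominator is at least $\frac12(1+\sqrt{bg/m})^m\ge\frac12e^{c\sqrt m}$. Also $|T_m(y)|\le1$ for $|y|\le1$, and $|T_m(y)|\le|2y|^m$ otherwise. Therefore
$$|p_m(x)|\le2e^{-c\sqrt m}\max\{1,bx/m\}^m\qquad(x\ge g). \tag{C1}$$
All roots of $p_m$ are at least $g$, so for $y\ge0$,
$$\sum_j|a_j|y^j=p_m(-y)\le(1+y/g)^m,\qquad p_m(-m/b)\le(3+bg)^m. \tag{C2}$$
The last bound follows directly from the definition.

**Proof of Lemma 2.** Take $g=\gamma$, $b=\theta_0$ and $G(x)=p_m(x)\operatorname{sinc}^m(bx/m)$, where $\operatorname{sinc}y=(\sin y)/y$. Equation (C1) gives the bound for $x\ge\gamma$. Moreover,
$$x^j\operatorname{sinc}^m(bx/m)=(m/b)^j\sin^j(bx/m)\operatorname{sinc}^{m-j}(bx/m).$$
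Each of the $m$ sine or sinc factors is the transform of a measure of total variation one on $[-b/m,b/m]$. Thus $G$ is the transform of a measure on $[-b,b]$, and Eq. (C2) bounds its total variation by $(3+bg)^m$. ∎

**Proof of Lemma 3.** The Kraus operators of $v_u$ form a basis of the $q\times q$ matrices. This has two consequences.

(F1) For every operator $X$ on the output qudit, there is an operator $\tilde X$ on its environment with $Xv_u=\tilde Xv_u$. To find it, expand the product of $X$ with each Kraus operator in that basis.

(F2) The linear map $X\otimes\xi\mapsto Xv_u\xi$ is bijective. Indeed, let $X_0=\mathbb 1,X_1,\dots$ be a matrix basis, and suppose $\sum_iX_iv_u\xi_i=0$. Then $\sum_iX_iA\xi_i=0$ for every matrix $A$. Rank-one choices of $A$ force every $\xi_i$ to vanish. Both spaces have dimension $q^3$.

On one site, minimality gives an isometry $S$ with $(v_{t'-s}\otimes\mathbb 1)v_s=(\mathbb 1\otimes S)v_{t'}$. Define the contraction
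$$\tau=(\mathbb 1\otimes S^\dagger)(v_{t'-s}\otimes\mathbb 1),$$
which satisfies $\tau v_s=v_{t'}$. Being isometric on $\operatorname{ran}v_s$, it maps $(\operatorname{ran}v_s)^\perp$ into $(\operatorname{ran}v_{t'})^\perp$.

We claim that its norm on $(\operatorname{ran}v_s)^\perp$ is at most some $\kappa\in(0,1)$. Suppose $\|\tau y\|=\|y\|$, so that $(v_{t'-s}\otimes\mathbb 1)y=(\mathbb 1\otimes S)\tau y$. Use (F2) to write $\tau y=\sum_iX_iv_{t'}\xi_i$. Then
$$(v_{t'-s}\otimes\mathbb 1)y=\sum_iX_i(v_{t'-s}\otimes\mathbb 1)v_s\xi_i .$$
Applying (F2) to $v_{t'-s}$ gives $y=v_s\xi_0\in\operatorname{ran}v_s$. The claim follows by compactness.

Let $\hat N=\sum_{i=1}^n(\mathbb 1-v_{t'}v_{t'}^\dagger)_i$. The operator $\tau^{\otimes n}$ is block diagonal with respect to the set of sites lying outside the Stinespring image. A block with $j$ such sites has norm at most $\kappa^j$, and the block with $j=0$ is $V_{t'}V_s^\dagger$. Take $g=1$ and $b=\log(1/\kappa)$. Since $\max\{1,bj/m\}^m\le e^{bj}$, Eq. (C1) gives
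$$\big\|p_m(\hat N)\tau^{\otimes n}-V_{t'}V_s^\dagger\big\|\le2e^{-c\sqrt m}. \tag{C3}$$

Write $M=V_s^\dagger O_1V_s$ with $\|O_1\|\le1$. Then $\tau^{\otimes n}O_1V_s=O_2V_{t'}$, where $O_2=(S^{\otimes n})^\dagger(\mathbb 1\otimes O_1)S^{\otimes n}$ is a contraction.

Each term of $\hat N$ is a fixed finite sum of products $X\otimes X'$ of an output operator and an environment operator on one site. By (F1),
$$(X\otimes X')\,OV_{t'}=X'O\tilde X\,V_{t'}\qquad\text{for every }O.$$
So $\hat NOV_{t'}=O'V_{t'}$ with $\|O'\|\le Cn\|O\|$. By Eq. (C2), $p_m(\hat N)O_2V_{t'}=OV_{t'}$ for some $O$ with $\|O\|\le(1+Cn)^m$. Multiplying the operator in Eq. (C3) on the right by $O_1V_s$ completes the proof. ∎

## Appendix D: Details of the Peierls estimate

We prove Lemma 4. The two hypotheses assign two different cosets to the error. The test selects the one with the lighter minimum-weight representative, breaking ties with a fair coin. By symmetry its two error probabilities are equal.

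Suppose the wrong coset wins or ties, and let $\mathbf x_1$ be its lightest element. Then $\mathbf x+\mathbf x_1\in\ell$. Choose $\lambda\in\ell$ with inclusion-minimal support inside $\mathbf x+\mathbf x_1$. Since $\mathbf x_1+\lambda$ lies in the true coset, $|\mathbf x_1+\lambda|\ge|\mathbf x_1|$. The vectors $\mathbf x$ and $\mathbf x_1$ are complementary on $\lambda$, so $\mathbf x$ covers at least half of $\lambda$. It covers more than half unless the cosets tie. For a fixed $\lambda$, covering at least half has probability at most $z^{|\lambda|}$.

Fix a lightest representative $\lambda_0$ of $\ell$. The case $\lambda=\lambda_0$ contributes at most the error probability of a majority vote on $|\ell|$ bits with fair tie-breaking. This is at most $\min\{p,z^{|\ell|}\}$.

Any other minimal $\lambda$, of weight $j\ge|\ell|$, equals $\lambda_0+\partial A$ for a nonempty set $A$ of at most half the vertices. Expansion gives $\alpha|A|\le|\partial A|\le2j$. Hence $j\ge\alpha/2$ and $|A|\le a:=2j/\alpha$. Every connected component of $A$ contains an endpoint of an edge of $\lambda_0$. Otherwise its boundary would be a nonempty cut inside $\lambda$, contradicting minimality.

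To specify $A$, query the at most $2j$ endpoints of $\lambda_0$, and then the neighbours of each member found, in a fixed order. This takes at most $2j+ra=(\alpha+r)a\le2ra$ queries, of which at most $a$ receive a positive answer. The number of possible sets is therefore at most
$$\sum_{i\le a}\binom{\lfloor2ra\rfloor}{i}\le(2er)^a .$$
A union bound over $j$ gives Eq. (7). ∎
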